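# SHARP STEP-SIZE SENSITIVITY OF A VISCOSITY SCHEME FOR FAMILIES OF VARIATIONAL INCLUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deepho's viscosity scheme for split equilibrium, variational inclusion and fixed point problems performs $N$ forward–backward steps per iteration, with step sizes kept away from zero. Assuming that a common solution exists, we determine how strongly the computed points can depend on the step sizes when this restriction is removed. First, let all steps have one size $\lambda$, and let the weight of the previous iterate tend to zero. Fix $N$ and $0<\delta<\sqrt2$, and measure distances relative to the a priori bound on the iterates. The worst-case number of values of $\lambda$ that give pairwise $\delta$-separated points after $m$ iterations is $\exp\big((\pi+o(1))\sqrt{mN\log(2/\delta^2)}\big)$. Second, apply a product of $N\ge2$ forward–backward mappings to one point within unit distance of a solution, and decrease the step sizes $n$ times. The worst-case length of the resulting path is asymptotic to $\sqrt n\,(\log n)^{N-1}/(\pi^{N-1}(N-1)!)$. The upper bounds hold for nonlinear operators in every Hilbert space. The lower bounds come from linear examples built on the Hilbert transform.

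**2020 Mathematics Subject Classification.** 47H05; 47H09; 47J22; 47J25; 44A15.

**Key words and phrases.** variational inclusions; viscosity approximation; forward–backward mapping; metric entropy; quadratic variation.

## 1. Introduction

In what follows, $\mathcal H$ is a real Hilbert space. For $i=1,\dots,N$, the operator $\mathcal M_i:\mathcal H\to2^{\mathcal H}$ is maximal monotone and $\mathcal B_i:\mathcal H\to\mathcal H$ is $\alpha_i$-inverse strongly monotone. The associated *family of variational inclusions* asks for a point $p$ with

$$0\in\mathcal B_ip+\mathcal M_ip,\qquad i=1,\dots,N. \tag{1.1}$$

For $0<\lambda\le2\alpha_i$, the *forward–backward mapping* $T_{i,\lambda}=(I+\lambda\mathcal M_i)^{-1}(I-\lambda\mathcal B_i)$ is nonexpansive, and its fixed points are the solutions of the $i$th inclusion [2]. Given steps $\lambda_{i,n}\in(0,2\alpha_i]$, write

$$\Theta_n=T_{N,\lambda_{N,n}}\cdots T_{1,\lambda_{1,n}}. \tag{1.2}$$

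In 2009, Plubtieng and Sriprad [12] combined one forward–backward step with an equilibrium resolvent and the viscosity method of Marino and Xu [10]. In 2012, Deng, Chen and Xin [5] treated (1.1) by means of the products (1.2). In 2024, Deepho [4] added the split equilibrium step of Kazmi and Rizvi [8] and proposed the scheme

$$\begin{cases}u_n=W_nz_n,\\ \bar z_n=\Theta_nu_n,\\ z_{n+1}=\epsilon_n\xi f(z_n)+\sigma_nz_n+((1-\sigma_n)I-\epsilon_n\mathcal D)\mathcal S_n\bar z_n.\end{cases} \tag{1.3}$$

Here $f$ is a contraction, $\mathcal D$ is strongly positive, the $\mathcal S_n$ are nonexpansive, and $\sigma_n\to0$. The mapping $W_n=\mathcal T^{\mathcal F}_{r_n}(I-\gamma\mathcal A_i^*(I-\mathcal T^{\mathcal F_i}_{r_n})\mathcal A_i)$ is formed from the resolvents of two equilibrium bifunctions. It is nonexpansive when $\gamma>0$ and $\gamma\|\mathcal A_i\|^2\le2$.

The dependence on the step sizes is handled in [4, Lemma 2.5], which goes back to [5]. It assumes, for every $i$,

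$$\text{(H1)}\quad\sum_n|\lambda_{i,n+1}-\lambda_{i,n}|<\infty,\qquad\qquad\text{(H2)}\quad\liminf_n\lambda_{i,n}>0,$$

and concludes that every bounded sequence $\{w_n\}$ satisfies

$$\sum_n\|\Theta_{n+1}w_n-\Theta_nw_n\|<\infty. \tag{1.4}$$

The underlying estimate is a Lipschitz bound in $\log\lambda$, so it gives no uniform control over the whole interval $(0,2\alpha_i]$. We ask what remains true without (H2), and obtain two answers with exact constants.

The first concerns the scheme itself, run with $\lambda_{i,n}\equiv\lambda$. The limit proposed in [4] does not depend on $\lambda$, but the iterates do. Suppose that a common solution exists and that $\sigma_n\to0$, and let $R$ be the a priori radius of the iterates. For $0<\delta<\sqrt2$, Theorem 3.1 shows that the largest possible number of pairwise $\delta R$-separated points on the curve $\lambda\mapsto z_{m+1}(\lambda)$ is

$$\exp\Big((\pi+o(1))\sqrt{mN\log(2/\delta^2)}\Big),\qquad m\to\infty.$$

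This bound involves neither the dimension nor a smallest step size.

The second concerns (1.4) for nonincreasing steps, which always satisfy (H1). If $w_n$ may move, the terms need not even tend to zero. Indeed, in $\ell^2$ with $N=1$, $\mathcal B_1=0$, $\mathcal M_1e_n=2^ne_n$, $\lambda_{1,n}=2^{-n}$ and $w_n=e_n$, every term equals $1/6$. We therefore fix $w_n=w$ within unit distance of a solution of (1.1). For $N\ge2$, Theorem 3.2 shows that the largest possible sum of the first $n$ terms is asymptotic to

$$\frac{\sqrt n\,(\log n)^{N-1}}{\pi^{N-1}(N-1)!}.$$

The terms are summable to every power greater than $2$, but their squares need not be summable.

For a single resolvent, square summability is a classical consequence of monotonicity, and the path can have infinite length; see [3] and its references. For two nests of linear projections, the logarithm and the constant $1/\pi$ are those of triangular truncation, due to Kwapień and Pełczyński [9] and to Angelos, Cowen and Narayan [1]. Norm-variation estimates are also known for linear ergodic averages [7] and for multilinear averages of commuting transformations [6]. Sulaver [14] recently found how fast an equilibrium resolvent parameter may vanish without changing the limit of a viscosity method. These results do not bound the variation of a product of nonlinear resolvents. To our knowledge, Theorems 3.1 and 3.2 are new even as to order of growth.

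Several ideas in the proofs are borrowed. Summing monotonicity inequalities against a positive kernel is the multiplier method of Zames and Falb [17]. Lemma 2.2(1) is a nonlinear analogue of the boundedness of half-line cut-offs on fractional Sobolev spaces [13]. Lemma 2.3 is an endpoint estimate in the spirit of Young [16]. The alternation of small rotations and projections in Theorem 3.1 is familiar from the Zeno effect [11].

## 2. Preliminaries

In the first two lemmas, $T_\lambda=(I+\lambda\mathcal M)^{-1}(I-\lambda\mathcal B)$, where $\mathcal M$ is maximal monotone, $\mathcal B$ is $\eta$-inverse strongly monotone, and $0\in\mathcal Bp+\mathcal Mp$. For a finitely supported sequence $x=(x_k)_{k\in\mathbb Z}$ in $\mathcal H$, put $\hat x(\omega)=\sum_kx_ke^{-\mathrm ik\omega}$, with values in the complexification of $\mathcal H$.

**Lemma 2.1.** *Let $0<\lambda\le\mu\le2\eta$, $q=\lambda/\mu$ and $\kappa=\frac{1-q}{1+q}=\tanh\big(\frac12\log\frac\mu\lambda\big)$. For $y,y'\in\mathcal H$, set*

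$$x=T_\lambda y,\quad x'=T_\mu y',\quad d=y-x,\quad d'=y'-x',\quad\Delta x=x'-x,\quad\Delta y=y'-y.$$

*Then the following hold.*

1. *If $q\le\frac12$, then $\langle\Delta x,d\rangle\le6q\|\Delta x\|\|\Delta y\|$ and $\|d\|^2\le(1+12q)\|y-p\|^2$.*
2. *$\|\Delta x\|^2\le-\kappa\langle\Delta x,d+d'\rangle+3\|\Delta x\|\|\Delta y\|$.*
3. *If $y=y'$, then $\|\Delta x\|^2\le\|d'\|^2-\|d\|^2$ and $\|\Delta x\|\le2\|y-p\|\log(\mu/\lambda)$.*

*Proof.* We have $d/\lambda-\mathcal By\in\mathcal Mx$ and $d'/\mu-\mathcal By'\in\mathcal Mx'$. Since $\mathcal B$ is $\eta^{-1}$-Lipschitz and $\lambda/\eta\le2q$, monotonicity gives

$$\langle\Delta x,d-qd'\rangle\le2q\|\Delta x\|\|\Delta y\|. \tag{2.1}$$

Substituting $d'=d+\Delta y-\Delta x$ yields $(1-q)\langle\Delta x,d\rangle\le3q\|\Delta x\|\|\Delta y\|$, which proves the first part of (1). With $y'=p$, that part gives $\langle p-x,d\rangle\le6q\|y-p\|^2$. The second part now follows from $\|d\|^2\le\|y-p\|^2+2\langle p-x,d\rangle$.

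For (2), insert $d-qd'=\frac{1+q}2\big(\kappa(d+d')+\Delta x-\Delta y\big)$ in (2.1).

If $y=y'$, then $\Delta x=d-d'$. Hence (2) gives both $\|\Delta x\|^2\le\kappa(\|d'\|^2-\|d\|^2)$ and $\|\Delta x\|\le\kappa\|d+d'\|\le4\kappa\|y-p\|$. These imply (3). ∎

For $0<\beta<1$, define $\rho_h$ by $1-(1-\zeta)^\beta=\sum_{h\ge1}\rho_h\zeta^h$. Then $\rho_h>0$ and $\sum_h\rho_h=1$. On finitely supported sequences, consider the norm given by

$$[x]^2=\frac12\sum_{h\ge1}\rho_h\sum_{k\in\mathbb Z}\|x_{k+h}-x_k\|^2=\sum_{h\ge1}\rho_h\sum_{k\in\mathbb Z}\langle x_k-x_{k+h},x_k\rangle. \tag{2.2}$$

If one $L$-Lipschitz mapping that fixes $0$ is applied to every term, this norm is multiplied by at most $L$.

**Lemma 2.2.** *Let the sequences $x$ and $y$ vanish outside $\{1,\dots,n\}$.*

1. *Suppose that $p=0$, $q\le\frac12$, $0<\lambda_k\le q\lambda_{k+1}$ for $1\le k\le n$, and $\lambda_{n+1}\le2\eta$. If $x_k=T_{\lambda_k}y_k$ for $1\le k\le n$, then*
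$$[x]\le\big(\sec(\pi\beta/2)+12q\big)[y].$$
2. *If $x_1=\dots=x_n=v$, then $[x]^2\le\|v\|^2n^{1-\beta}/(1-\beta)$.*
3. *If $x_1,\dots,x_n$ are pairwise at distance at least $\delta$, then $[x]^2\ge(n-1)\delta^2/2$.*

*Proof.* (1) For all integers $k<l$,

$$\langle x_l-x_k,y_k-x_k\rangle\le6q\|x_l-x_k\|\|y_l-y_k\|.$$

If $k\notin\{1,\dots,n\}$, the left side is zero. Otherwise this is Lemma 2.1(1), applied with $\mu=\lambda_{n+1}$ and $y'=0$ when $l>n$. Multiplying by $\rho_{l-k}$ and summing, we get

$$[x]^2\le\sum_h\rho_h\sum_k\langle x_k-x_{k+h},y_k\rangle+12q[x][y].$$

Let $\psi(\omega)=(1-e^{\mathrm i\omega})^\beta$. By Parseval's identity, the double sum is at most $\frac1{2\pi}\int_{-\pi}^\pi|\psi|\,\|\hat x\|\|\hat y\|$, while $[x]^2=\frac1{2\pi}\int_{-\pi}^\pi\operatorname{Re}\psi\,\|\hat x\|^2$, and likewise for $y$. Since $|\arg\psi|\le\pi\beta/2$, we have $|\psi|\le\sec(\pi\beta/2)\operatorname{Re}\psi$. The Cauchy–Schwarz inequality proves (1).

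(2) The tails of $\{\rho_h\}$ have generating function $(1-\zeta)^{\beta-1}$. Thus $\sum_{h>j}\rho_h=\prod_{l=1}^j(1-\beta/l)\le(j+1)^{-\beta}$, and

$$[x]^2=\|v\|^2\sum_h\rho_h\min\{h,n\}\le\|v\|^2\sum_{j=1}^nj^{-\beta}\le\|v\|^2\frac{n^{1-\beta}}{1-\beta}.$$

(3) Fix $h$ and put $j=\min\{h,n\}$. The sum $\sum_k\|x_{k+h}-x_k\|^2$ consists of $n-j$ terms of size at least $\delta^2$, the squared norms of the first $j$ points, and the squared norms of the last $j$ points. Any $j$ of the points satisfy

$$\sum_k\|x_k\|^2\ge\frac1j\sum_{k<l}\|x_k-x_l\|^2\ge\frac{(j-1)\delta^2}2.$$

The whole sum is therefore at least $(n-1)\delta^2$, and (3) follows. ∎

For finite sequences $x=(x_0,\dots,x_n)$ and $y=(y_0,\dots,y_n)$, define

$$\mathsf A(x,y)=\sum_{k=0}^{n-1}\langle x_{k+1}-x_k,\,y_k+y_{k+1}\rangle.$$

We have $\mathsf A(x,y)+\mathsf A(y,x)=2\langle x_n,y_n\rangle-2\langle x_0,y_0\rangle$. Hence, for uniformly bounded sequences, $\mathsf A(x,y)=O(1)$ whenever either sequence has length $O(1)$. Let $v_x(j)$ be the largest value of $(\sum_l\|x_{k_l}-x_{k_{l-1}}\|^2)^{1/2}$ over subsequences with at most $j$ steps.

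**Lemma 2.3.** *Let $n\ge2$, and let $x$ and $y$ lie in the unit ball.*

1. *$|\mathsf A(x,y)|\le C(v_x(n)+2)(v_y(n)+2)\log n$, where $C$ is an absolute constant.*
2. *Let $v,v'$ be nondecreasing functions with $\limsup_jv(j)/(\log j)^r\le b$ and $\limsup_jv'(j)/(\log j)^{r'}\le b'$, where $r,r',b,b'\in[0,\infty)$. Uniformly over $x,y$ with $v_x\le v$ and $v_y\le v'$,*
$$|\mathsf A(x,y)|\le\Big(\frac{2bb'}{\pi(r+r'+1)}+o(1)\Big)(\log n)^{r+r'+1}.$$

*Proof.* We may assume that $\Lambda=\log n$ is large. Subtract from $x$ and $y$ the linear interpolants of their endpoints, and extend the differences $X$ and $Y$ by zero. The interpolants have length at most $2$, so $\mathsf A(x,y)=\mathsf A(X,Y)+O(1)$. By Parseval's identity,

$$|\mathsf A(X,Y)|=\Big|\sum_k\langle X_{k+1}-X_{k-1},Y_k\rangle\Big|\le\frac2\pi\int_0^\pi\omega\|\hat X\|\|\hat Y\|\,d\omega. \tag{2.3}$$

Extend $x$ and its interpolant by constants on both sides, and split the indices into residue classes modulo $h$. This gives

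$$D_h:=\sum_k\|X_{k+h}-X_k\|^2\le h\Big(v_x(n/h+2)+2\min\{1,\sqrt{h/n}\}\Big)^2. \tag{2.4}$$

Moreover, for $0\le\omega\le\pi$,

$$D_h=\frac2\pi\int_0^\pi(1-\cos h\omega)\|\hat X\|^2d\omega,\qquad\frac2\pi\sum_{h\ge1}\frac{1-\cos h\omega}{h^2}=\omega-\frac{\omega^2}{2\pi}.$$

Let $1/n\le s\le\omega\le t\le\pi$. In the last series, the terms with $h<1/(t\Lambda)$ sum to at most $\omega/(2\Lambda)$. Those with $h>\Lambda/s$ sum to at most $4\omega/\Lambda$. Therefore

$$\Big(1-\frac t{2\pi}-\frac3\Lambda\Big)\int_s^t\omega\|\hat X\|^2d\omega\le\sum_{1/(t\Lambda)\le h\le\Lambda/s}\frac{D_h}{h^2}. \tag{2.5}$$

Over this range of $h$, we have $\sum1/h\le\log(t/s)+2\log\Lambda+1$. Also $\int_0^{1/n}\omega\|\hat X\|^2d\omega\le2$, because $\|\hat X\|\le2n$. The same estimates hold for $Y$. Taking $s=1/n$ and $t=\pi$ proves (1).

For (2), fix an integer $Q\ge3$. Put $t_j=n^{j/Q-1}$ for $0\le j<Q$, and $t_Q=\pi$. Apply (2.5) on $[t_{j-1},t_j]$. If $2\le j\le Q-1$, then $t_j\to0$, and the relevant $h$ satisfy $h=o(n)$ and $n/h\le\Lambda n^{j/Q}$. By (2.4),

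$$\int_{t_{j-1}}^{t_j}\omega\|\hat X\|^2d\omega\le\big(b^2(j/Q)^{2r}+o(1)\big)\frac{\Lambda^{2r+1}}Q.$$

For $j=1$ and $j=Q$, the integral is at most $C(b+2)^2\Lambda^{2r+1}/Q$ when $n$ is large. Use the Cauchy–Schwarz inequality in (2.3) on each interval. Then let $n\to\infty$, and afterwards $Q\to\infty$. The resulting Riemann sums tend to $\int_0^1t^{r+r'}dt$, which proves (2). ∎

Our examples live in the real space $L^2(\mathbb R)$. Let $P_t$ be multiplication by $\mathbf 1_{(t,\infty)}$, and let

$$\mathsf Hg(u)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{g(v)}{v-u}\,dv$$

be the Hilbert transform. It is orthogonal and skew-adjoint, and it commutes with translations and positive dilations [15]. Hence $U=\cos\theta\,I+\sin\theta\,\mathsf H$ is orthogonal for every $\theta$.

The *profile* of $g\in L^2(0,\infty)$ is $G(\ell)=e^{-\ell/2}g(e^{-\ell})$. The map $g\mapsto G$ is an isometry onto $L^2(\mathbb R)$. We write $\hat G(\omega)=\int G(\ell)e^{-\mathrm i\omega\ell}d\ell$.

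**Lemma 2.4.**

1. *On $L^2(0,\infty)$, the operator $P_0U$ multiplies $\hat G$ by $\chi(\omega)=\cos\theta-\mathrm i\sin\theta\tanh\pi\omega$.*
2. *For $s>0$, let $\mathcal M$ be multiplication by $e^{-su}$ on its natural domain. Put $\mathcal M_i=U^{-i}\mathcal MU^i$ and $\mathcal B_i=0$. Then $0$ is the only solution of (1.1), and the $\alpha_i$ may be taken arbitrarily large. For fixed $t$ and $\lambda=e^{st}$,*
$$U^NT_{N,\lambda}\cdots T_{1,\lambda}\to(P_tU)^N\quad\text{strongly as }s\to\infty.$$

*Proof.* Part (1) is the classical Mellin diagonalization. The substitution $u=e^{-\ell}$ turns $P_0\mathsf H$ into principal value convolution with $1/(2\pi\sinh(\ell/2))$, whose Fourier transform is $-\mathrm i\tanh\pi\omega$.

In (2), each $\mathcal M_i$ is self-adjoint, positive and injective. The displayed product equals $(JU)^N$, where $J$ is multiplication by $(1+e^{s(t-u)})^{-1}$. By dominated convergence, $J\to P_t$ strongly. ∎

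**Assumption 2.5.** *Given weights $\epsilon_n\in[0,1]$ and $\sigma_n\in[0,1)$, the data of (1.3) satisfy the following conditions.*

1. *The mappings $W_n,\mathcal S_n:\mathcal H\to\mathcal H$ are nonexpansive, and all of them fix a solution $p$ of (1.1).*
2. *The mapping $f$ is an $\alpha$-contraction. The operator $\mathcal D$ is bounded and self-adjoint, with $\mathcal D\ge\bar\xi I$ and $0<\xi<\bar\xi/\alpha$. Also $\epsilon_n\|\mathcal D\|\le1-\sigma_n$ for all $n$.*
3. *The number $R>0$ satisfies $R\ge\max\{\|z_1-p\|,\ \|\xi f(p)-\mathcal Dp\|/(\bar\xi-\alpha\xi)\}$.*

The last inequality in (2) is also imposed in the proof in [4], and the maximum in (3) is the bound [4, (3.9)].

## 3. Main Results

Let $z_n(\lambda)$ denote the iterates of (1.3) with $\lambda_{i,n}\equiv\lambda\in(0,2\min_i\alpha_i]$. All other data are independent of $\lambda$.

**Theorem 3.1.** *Fix $N\ge1$, $0<\delta<\sqrt2$, and weights $\epsilon_n\in[0,1]$ and $\sigma_n\in[0,1)$ with $\sigma_n\to0$. Let $K_m(\delta)$ be the supremum, over all Hilbert spaces and all data satisfying Assumption 2.5, of the size of a set of step sizes such that*

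$$\|z_{m+1}(\lambda)-z_{m+1}(\mu)\|\ge\delta R$$

*for any two distinct members $\lambda,\mu$. Then*

$$\lim_{m\to\infty}\frac{\log K_m(\delta)}{\sqrt{mN}}=\pi\sqrt{\log\frac2{\delta^2}}. \tag{3.1}$$

*The lower bound is reached with $W_n=I$, $\mathcal B_i=0$, positive self-adjoint $\mathcal M_i$, and one orthogonal operator $\mathcal S_n=\mathcal S$, the data depending on $m$.*

*Proof.* Put $\nu=mN$ and $L=\log(2/\delta^2)$, and let $m$ be large. We divide the proof into five steps.

**Step 1.** *A separated set of step sizes has a large lacunary subset.*

Write

$$\begin{aligned}z_{j+1}-p={}&\epsilon_j\xi(f(z_j)-f(p))+\sigma_j(z_j-p)\\&+((1-\sigma_j)I-\epsilon_j\mathcal D)(\mathcal S_j\bar z_j-p)+\epsilon_j(\xi f(p)-\mathcal Dp).\end{aligned} \tag{3.2}$$

Let $\epsilon_j'=\epsilon_j(\bar\xi-\alpha\xi)\in[0,1]$. Since $\|(1-\sigma_j)I-\epsilon_j\mathcal D\|\le1-\sigma_j-\epsilon_j\bar\xi$, the Lipschitz constants of the first three terms add up to at most $1-\epsilon_j'$. The last term has norm at most $\epsilon_j'R$.

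Hence all iterates and all intermediate points lie within $R$ of $p$. Applying Lemma 2.1(3) to each of the $\nu$ forward–backward steps gives

$$\|z_{m+1}(\lambda)-z_{m+1}(\mu)\|\le2\nu R\,|\log(\mu/\lambda)|.$$

Take a separated set of $K$ step sizes and list it in increasing order. Consecutive logarithms differ by at least $\delta/(2\nu)$. Put $q=\nu^{-2}$ and $b=\lceil4\nu\delta^{-1}\log\nu\rceil$, and keep every $b$th member, starting with the first. We obtain $\lambda_1,\dots,\lambda_{n+1}$ with

$$\lambda_k\le q\lambda_{k+1},\qquad K\le b(n+1). \tag{3.3}$$

**Step 2.** *We estimate the iterates in the norm (2.2).*

Let $Z_j$ be the sequence whose $k$th term is $z_j(\lambda_k)-p$ for $1\le k\le n$, and zero otherwise. Put

$$\Gamma=\sec(\pi\beta/2)+12q,\qquad R'=R\big(n^{1-\beta}/(1-\beta)\big)^{1/2}.$$

Lemma 2.2(2) gives $[Z_1]\le R'$. After translating $p$ to the origin, $W_j$ and $\mathcal S_j$ do not increase the norm. By Lemma 2.2(1), each forward–backward step multiplies it by at most $\Gamma$. Thus (3.2) yields

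$$[Z_{j+1}]\le(1-\epsilon_j')\Gamma^N[Z_j]+\epsilon_j'R'.$$

By induction, $[Z_{m+1}]\le\Gamma^\nu R'$. Lemma 2.2(3) now shows that

$$\frac{(n-1)\delta^2}2\le\Gamma^{2\nu}\,\frac{n^{1-\beta}}{1-\beta}. \tag{3.4}$$

**Step 3.** *The upper bound in (3.1) holds.*

Choose $\beta=\frac2\pi\sqrt{L/\nu}$. Then $2\nu\log\Gamma=L+o(1)$. If $n\ge\nu$, inequality (3.4) gives $\beta\log n\le2L+o(1)$, that is,

$$\log n\le(\pi+o(1))\sqrt{\nu L}.$$

This also holds if $n<\nu$. The error terms do not depend on the data, and $\log b=o(\sqrt\nu)$. The upper bound follows from (3.3).

**Step 4.** *We construct the examples.*

Fix $0<c<\sqrt L$ and $0<a<\pi c$. Use the operators of Lemma 2.4(2) with $\theta=c/\sqrt\nu$. Take

$$W_j=I,\qquad\mathcal S_j=U^N,\qquad f=0,\qquad\mathcal D=\bar\xi I,\qquad\xi=\bar\xi,\qquad p=0.$$

The choice $W_j=I$ corresponds to zero bifunctions on the whole space. Let $\varphi\in C_c^\infty((-a,0))$ have $L^2$ norm $1$. Let $z_1=g$ be the function with profile $G(\ell)=\nu^{-1/4}\varphi(\ell/\sqrt\nu)$. Assumption 2.5 holds with $R=1$ for all small $\bar\xi>0$.

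For fixed $m$ and $t$, as $s\to\infty$ and $\bar\xi\to0$,

$$z_{m+1}(e^{st})\to Q_tg,\qquad Q_t=\prod_{j=1}^m\big(\sigma_jI+(1-\sigma_j)(P_tU)^N\big).$$

It is therefore enough to find a large finite set of $t$ for which the points $Q_tg$ have mutual distances strictly greater than $\delta$.

**Step 5.** *The lower bound in (3.1) holds.*

Put $\Xi(\omega)=c^2/2+\mathrm i\pi c\omega$. For fixed $\omega$, we have $\chi(\omega/\sqrt\nu)^N=1-(\Xi(\omega)+o(1))/m$. Since $\sigma_j\to0$,

$$\prod_{j=1}^m\big(\sigma_j+(1-\sigma_j)\chi(\omega/\sqrt\nu)^N\big)\to e^{-\Xi(\omega)}.$$

These products have modulus at most $1$. Lemma 2.4(1), Plancherel's theorem and dominated convergence give $\|Q_0g-g_*\|\to0$, where $g_*$ has profile

$$e^{-c^2/2}\nu^{-1/4}\varphi(\ell/\sqrt\nu-\pi c).$$

In particular, $\|g_*\|=e^{-c^2/2}$, and $g_*$ is supported in $(0,h)$ with $h=e^{-(\pi c-a)\sqrt\nu}$.

For some $a'>0$ depending only on $\varphi$, the function $g$ is supported in $[e^{a'\sqrt\nu},\infty)$. Differentiating $g(u)=u^{-1/2}G(-\log u)$ gives

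$$\|g'\|\le e^{-a'\sqrt\nu}\,\|G/2+G'\|\to0.$$

Hence $\|g-g(\cdot-t)\|\to0$ uniformly for $0\le t\le1$. The operator $Q_t$ has norm at most $1$ and is the conjugate of $Q_0$ by translation. Consequently,

$$\sup_{0\le t\le1}\|Q_tg-g_*(\cdot-t)\|\to0. \tag{3.5}$$

Let $t$ run through the multiples of $h$ in $[0,1]$. There are at least $1/h$ of them, and the corresponding translates of $g_*$ have disjoint supports. The mutual distances of the points $Q_tg$ therefore tend uniformly to $\sqrt2e^{-c^2/2}>\delta$. Thus $\log K_m(\delta)\ge(\pi c-a)\sqrt\nu$ for large $m$. Letting $a\to0$ and $c\to\sqrt L$ finishes the proof. ∎

We next give the sharp replacement for (1.4).

**Theorem 3.2.** *Let $V_N(n)$ and $L_N(n)$ be the suprema of*

$$\Big(\sum_{j=1}^n\|\Theta_{j+1}w-\Theta_jw\|^2\Big)^{1/2}\qquad\text{and}\qquad\sum_{j=1}^n\|\Theta_{j+1}w-\Theta_jw\|,$$

*respectively. The suprema are taken over all Hilbert spaces, all families (1.1) with a solution $p$, all $w$ with $\|w-p\|\le1$, and all steps $\lambda_{i,j}\in(0,2\alpha_i]$ that are nonincreasing in $j$. Then $V_1(n)\le2$. For fixed $N\ge2$, as $n\to\infty$,*

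$$V_N(n)\sim c_N(\log n)^{N-1},\qquad L_N(n)\sim c_N\sqrt n\,(\log n)^{N-1},\qquad c_N=\frac1{\pi^{N-1}(N-1)!}.$$

*The lower bounds are reached with $\mathcal B_i=0$, positive self-adjoint $\mathcal M_i$, and steps independent of $i$.*

*Proof.* Translate $p$ to $0$. Reverse the order of the steps, so that they are nondecreasing and indexed by $0,\dots,n$. Call such a list of parameter vectors a *chain*. Repetitions are allowed, so any subchain can be padded to a chain of $n$ steps.

Telescoping Lemma 2.1(3) gives $V_1(n)\le2$. Since $L_N(n)\le\sqrt n\,V_N(n)$, it remains to bound $V_N$ from above and $L_N$ from below.

For $N\ge2$ and a given chain, let $y_j$ be the image of $w$ under the first $N-1$ mappings. Put

$$\lambda_j=\lambda_{N,j},\qquad x_j=T_{N,\lambda_j}y_j,\qquad d_j=y_j-x_j.$$

Let $E=E_N(n)$ be $1$ plus the supremum of $|\mathsf A(x,y)|$ over all data and all chains of $n$ steps. Let $\Pi=V_N(n)V_{N-1}(n)$.

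For a pair of indices $s<t$, write $\Delta x=x_t-x_s$, $\Delta y=y_t-y_s$ and $e=-\langle\Delta x,d_s+d_t\rangle$. Note that $e=\|x_t\|^2-\|x_s\|^2-\langle\Delta x,y_s+y_t\rangle$. Summing over the consecutive pairs of any subchain therefore gives

$$\sum e\le E,\qquad\sum\|\Delta x\|\|\Delta y\|\le\Pi. \tag{3.6}$$

Fix $0<\tau<1$. Call the pair *long* if $\log(\lambda_t/\lambda_s)\ge\tau$, and *short* otherwise. For a long pair, $\tau/3\le\kappa\le1$. Lemma 2.1(2) gives

$$\|\Delta x\|^2\le e+\frac9\tau\|\Delta x\|\|\Delta y\|\qquad\text{for long pairs,} \tag{3.7}$$

$$\|\Delta x\|^2\le\tfrac12\log(\lambda_t/\lambda_s)\max\{e,0\}+3\|\Delta x\|\|\Delta y\|\qquad\text{for all pairs.} \tag{3.8}$$

**Step 1.** *Every family of short pairs with nonoverlapping index intervals satisfies*

$$\sum\|\Delta x\|^2\le3\tau E+30\Pi. \tag{3.9}$$

Assign the pair $(s,t)$ to the class $l=\lfloor\tau^{-1}\log\lambda_s\rfloor$. In class $l$, the intervals $[\log\lambda_s,\log\lambda_t]$ do not overlap and lie in $[l\tau,(l+2)\tau)$. So the first terms on the right of (3.8) add up, over this class, to at most $\tau$ times the largest value of $\max\{e,0\}$ in the class.

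From each class in which that value is positive, select a pair attaining it. Consider the selected pairs for which $l$ has a fixed residue modulo $3$. The gaps between them are long, and the pairs and gaps together form a subchain. On each gap, (3.7) gives $e\ge-9\tau^{-1}\|\Delta x\|\|\Delta y\|$. By (3.6), the sum of $e$ over these selected pairs is at most $E+9\Pi/\tau$.

Adding the three residues and the last terms of (3.8) proves (3.9).

**Step 2.** *There is a constant $C_\tau$ such that*

$$V_N(n)\le(1+4\sqrt\tau)\sqrt E+C_\tau\sqrt\Pi. \tag{3.10}$$

The short steps of the chain are covered by (3.9). Let the long steps be $(k_l,k_l+1)$, $1\le l\le r$, in increasing order. If $l<r$ and the gap $(k_l+1,k_{l+1})$ is short or empty, put $t_l=k_{l+1}$. Otherwise put $t_l=k_l+1$.

The pairs $(k_l,t_l)$ and the long gaps form a subchain consisting of long pairs. By (3.6) and (3.7),

$$\sum_l\|x_{t_l}-x_{k_l}\|^2\le E+9\Pi/\tau.$$

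The nonzero differences $x_{t_l}-x_{k_l+1}$ come from nonoverlapping short pairs, so (3.9) applies to them as well. The triangle inequality in $\ell^2$ gives

$$V_N(n)\le(E+9\Pi/\tau)^{1/2}+2(3\tau E+30\Pi)^{1/2},$$

which implies (3.10).

**Step 3.** *We have $b_N:=\limsup_nV_N(n)/(\log n)^{N-1}\le c_N$ for $N\ge2$.*

Lemma 2.3(1) and (3.10) give $V_N(n)+2\le C(V_{N-1}(n)+2)\log n$. By induction, every $b_N$ is finite, and hence $\Pi=o((\log n)^{2N-2})$. Letting $n\to\infty$ and then $\tau\to0$ in (3.10), we find

$$b_N^2\le\limsup_n\frac{E_N(n)}{(\log n)^{2N-2}}. \tag{3.11}$$

Lemma 2.3(2), with $r=N-1$ and $r'=N-2$, bounds the right side by $b_Nb_{N-1}/(\pi(N-1))$. Thus

$$b_N\le\frac{b_{N-1}}{\pi(N-1)}.$$

It remains to show that $b_2\le1/\pi$. Let $N=2$, fix $0<q\le\frac12$, and cut the chain where $\lambda_{1,j}$ first exceeds $2q\alpha_1$.

On the later part, including the step across the cut, Lemma 2.1(3) shows that $y$ has length at most $2+2\log(1/q)$. This part contributes $O_q(1)$ to $\mathsf A(x,y)$.

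On the earlier part, Lemma 2.1(1) with $\mu=2\alpha_1$ gives $\|w-y_j\|^2\le1+12q$. Lemma 2.1(3) then gives $v_y\le\sqrt{1+12q}$ on this part. Now Lemma 2.3(2) and (3.11) yield $b_2^2\le b_2\sqrt{1+12q}/\pi$. Let $q\to0$.

**Step 4.** *We have $L_N(n)\ge(c_N-o(1))\sqrt n\,(\log n)^{N-1}$.*

Use Lemma 2.4(2) with $U=\mathsf H$ and $w=\mathsf H^{-1}\mathbf 1_{[0,1]}$. Since $U^N$ is an isometry, letting $s\to\infty$ gives

$$L_N(n)\ge\sum_{j=0}^{n-1}\|g_{(j+1)/n}-g_{j/n}\|,\qquad g_t=(P_t\mathsf H)^{N-1}\mathbf 1_{[t,1]}.$$

For $t<1$, translation and dilation invariance give $g_t(u)=g_0\big(\frac{u-t}{1-t}\big)$.

The profile of $\mathbf 1_{[0,1]}$ has Fourier transform $1/\zeta$, where $\zeta=\frac12+\mathrm i\omega$. Since $-\mathrm i\tanh\pi\omega=\cot\pi\zeta$, Lemma 2.4(1) shows that

$$\int_{\mathbb R}g_0(e^{-\ell})e^{-\zeta\ell}\,d\ell=\frac{\cot^{N-1}\pi\zeta}{\zeta}$$

in the $L^2$ sense on the line $\operatorname{Re}\zeta=\frac12$. In the strip $|\operatorname{Re}\zeta|\le\frac12$, the right side has its only pole at $0$, with leading term $\pi^{1-N}\zeta^{-N}$.

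After the principal part is subtracted, the remainder is holomorphic and $O(1/(1+|\zeta|))$ in the strip. By the Paley–Wiener theorem for a strip [15], it is the two-sided Laplace transform of a function in $L^2(\mathbb R)$. Also, $\zeta^{-k}$ is the transform of $\mathbf 1_{\{\ell>0\}}\ell^{k-1}/(k-1)!$. Hence, for $\ell>0$, the function $g_0(e^{-\ell})$ is the sum of an $L^2$ function and a polynomial with leading term $c_N\ell^{N-1}$. It follows that

$$F(h):=\int_0^hg_0(u)^2\,du\sim c_N^2\,h\,(\log(1/h))^{2N-2}\qquad(h\to0).$$

Since $g_{(j+1)/n}$ vanishes on $(j/n,(j+1)/n)$,

$$\|g_{(j+1)/n}-g_{j/n}\|^2\ge\frac{n-j}n\,F\Big(\frac1{n-j}\Big)=(c_N^2+o(1))\frac{(\log n)^{2N-2}}n,$$

uniformly for $j\le n-n/\log n$. Taking square roots and summing proves the claim, and with it the theorem. ∎

**Corollary 3.3.** *Suppose that (1.1) has a solution and that the steps $\lambda_{i,j}\in(0,2\alpha_i]$ are nonincreasing in $j$. Then*

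$$\sum_{j=1}^\infty\|\Theta_{j+1}w-\Theta_jw\|^r<\infty$$

*for every $w\in\mathcal H$ and every $r>2$. For $N=1$ this also holds with $r=2$. For each $N\ge2$, it fails with $r=2$ for some linear family.*

*Proof.* By scaling, assume that $\|w-p\|\le1$. Any $n$ increments belong to a subchain of at most $2n$ steps. The $n$th largest increment is therefore at most $V_N(2n)/\sqrt n$, which gives convergence for $r>2$. The case $N=1$ follows from $V_1\le2$.

Let $N\ge2$. For each $l\ge1$, Theorem 3.2 provides a linear example with $\mathcal B_i=0$, a unit vector $w_l$, and a finite list of common steps whose sum of squared increments is at least $8^l$. Multiply its operators by a large constant and divide its steps by the same constant, so that its list lies below the preceding one. Take the orthogonal direct sum of these examples, put $w=\bigoplus_l2^{-l}w_l$, and concatenate the lists. The sum of squared increments is at least $2^l$ for every $l$. ∎

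## 4. Illustration

The examples in Theorem 3.1 use a small operator $\mathcal D$. The same order of growth occurs with $\mathcal D=I$ and $\epsilon_n=1/(n+1)$, the choices made in the numerical example of [4].

**Example 4.1.** *Let $\mathcal D=I$, $\xi=1$, $f\equiv z_1$ and $\epsilon_n=1/(n+1)$, and let $0\le\sigma_n\le1-\epsilon_n$ with $\sigma_n\to0$. Consider all data satisfying Assumption 2.5(1) and $\|z_1-p\|\le1$. Let $K_m'(\delta)$ be the largest possible number of step sizes with pairwise $\delta$-separated iterates $z_{m+1}(\lambda)$. If $c\ge1$ and $\delta=e^{-c^2/2}/(2\pi c)$, then*

$$\pi c-2\le\liminf_{m\to\infty}\frac{\log K_m'(\delta)}{\sqrt{mN}}\le\limsup_{m\to\infty}\frac{\log K_m'(\delta)}{\sqrt{mN}}\le\pi\sqrt{\log\frac2{\delta^2}}.$$

*The ratio of the two outer bounds tends to $1$ as $\delta\to0$.*

A constant mapping is an $\alpha$-contraction for every $\alpha\in(0,1)$. The upper bound therefore follows from Theorem 3.1 with $R=1/(1-\alpha)$, on letting $\alpha\to0$.

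For the lower bound, repeat Steps 4 and 5 of that proof with the present $\mathcal D$, $\xi$ and $f$. Take $a=1$, and choose $\varphi\ge0$ with $\int\varphi>\frac12$. The limiting operator is now

$$Q_t=\frac1{m+1}\sum_{k=0}^m\prod_{j=k+1}^m\big(\sigma_j'I+(1-\sigma_j')(P_tU)^N\big),\qquad\sigma_j'=\frac{\sigma_j}{1-\epsilon_j}\to0.$$

The rescaled multiplier of $Q_0$ tends to $\int_0^1e^{-r\Xi(\omega)}dr$. So (3.5) holds for the function $g_*$ with profile $\nu^{-1/4}\Phi(\ell/\sqrt\nu)$, where

$$\Phi(v)=\int_0^1e^{-rc^2/2}\varphi(v-\pi cr)\,dr.$$

For $\pi c-2\le v\le\pi c-1$, we have $\Phi(v)\ge e^{-c^2/2}(\pi c)^{-1}\int\varphi>\delta$. Put $h=e^{-(\pi c-2)\sqrt\nu}$. For large $m$ and all $t\in[0,1]$, the restriction of $Q_tg$ to $(t,t+h)$ has norm greater than $\delta$. On the other hand, $Q_{t'}g$ vanishes on that interval whenever $t+h\le t'\le1$. The multiples of $h$ in $[0,1]$ therefore give at least $1/h$ separated iterates.

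## 5. Conclusion

When a common solution exists, removing the lower bound (H2) still leaves dimension-free control of the dependence on the step sizes. For the scheme (1.3) with one constant step size and $\sigma_n\to0$, the worst-case metric entropy of the output after $m$ iterations grows like $\sqrt{mN}$. For nonincreasing steps and a fixed argument, the summability in (1.4) is replaced by summability to every power greater than $2$. The linear examples show that neither the orders nor the leading constants in Theorems 3.1 and 3.2 can be improved. These examples are infinite-dimensional and use widely spread step sizes; we have not determined the corresponding bounds in a fixed finite dimension.
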